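# Level, Rank and Width in Neural Realizations of Current Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many $SU(N)_K$ Wess–Zumino–Witten currents a fermionic neural network of width $L$ can reproduce exactly at separated points. The networks have $NK$ complex fermions, each linear in $4L$ Gaussian Grassmann weights, with shared features drawn from an arbitrary law. No such network is exact beyond $4KL$ insertions. This bound is attained for every $L$ when $K=1$, for $L\ge4$ when $N=2$, and for all sufficiently large $L$ at any fixed $N$ and $K$. The Fourier–Berezin architecture of Capuozzo, Robinson and Suzzoni ties the features of the two fermion species. For $N\ge3$ we prove that tying limits exactness to at most $\max\{2KL+1,\,4KL+5-2^{N-1}\}$ insertions under every parameter law, although the loss remains bounded as $L\to\infty$. The results concern ensemble averages. Our constructions use correlated complex weights and an extra linear layer, and we do not bound their sampling cost.

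## 1 Introduction

An approximation scheme has errors that can be designed away and errors that are forced by its size. Separating the two tells us how far the scheme can be improved. We study this question for neural realizations of affine current algebras.

In neural network field theory, correlation functions are averages over network parameters [2], and fermions are obtained from Grassmann-valued weights [3]. With countably many parameters the framework is universal for probability measures on distributions [4]. For scalar fields at finite width, Zhang has optimized the errors of independent Fourier neurons [5]. Ferko and Mutchler [6] and Harvey [7] have shown that broad classes of finite ensembles violate the Euclidean axioms. These obstructions do not say how many correlators a given width can get right.

Capuozzo, Robinson and Suzzoni [1] realize the level–rank pair $\widehat{\mathfrak{su}}(N)_K$ and $\widehat{\mathfrak{su}}(K)_N$ by bilinears in an $N\times K$ array of neural fermions. All channels share $L$ independently sampled Fourier neurons. The Wess–Zumino–Witten (WZW) correlators emerge after taking $L\to\infty$ and removing a regulator. At finite width, even the current two-point function has a $1/L$ correction.

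We keep their Grassmann weights, their sharing of features and their currents, and optimize over the features. The quantity of interest is the *exact order*: the largest number of currents through which all vacuum correlators can equal their WZW values.

Counting Grassmann weights bounds the exact order by $4KL$. It is much less clear that this count can be reached. The propagator of each sample has rank at most $2L$, and the $K$ columns of the array are copies of one another, so raising the level supplies no new features. We show that the count is nevertheless sharp at large width. We also find that building the complex fermions from identical real channels, as in [1], has a cost exponential in $N$.

**Summary of contributions.** For networks with shared features, and at separated insertion points, we prove the following.

- **A sharp level–width law.** The optimal exact order is $4KL$ once $L$ is large in terms of $N$ and $K$, and at every width if $K=1$. It is always at least $4KL-K^2N^7$. For $L<N/4$ it is $4L$, independently of the level.
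- **An exponential cost of tied features.** In the tied class, which contains the networks of [1], the exact order for $N\ge3$ is at most $\max\{2KL+1,\,4KL+5-2^{N-1}\}$. At fixed $N$ and $K$ its optimum is $4KL-O(1)$.
- **An explicit range for $SU(2)_K$.** Tied networks attain $4KL$ for all $K$ and all $L\ge4$. For the $SU(2)_3$ example of [1], the optimum is then exactly $12L$.

**For physics readers.** At fixed features, the generating function of the currents is the $K$-th power of a determinant. The attainable correlators are governed by the linear span of these powers. Tying gives each sample an additional symmetry that conjugates one row of the array at a time. Its $2^{N-1}$ images of the tracelessness condition produce the exponential loss.

**For machine learning readers.** Width counts Grassmann output weights. Our upper bounds allow features computed by any network. Our constructions of order $r$ need only $2r$ Fourier modes followed by a linear layer. The results give an example in which weight tying is invisible at infinite width but costs nearly half of the exact order at exponentially large widths.

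Section 2 states the theorems and reduces the constructions to invariant theory. Sections 3 and 4 treat general and tied features, and Section 5 lists what remains open. Appendix A builds the parameter laws.

## 2 Neural fermions and exact current correlators

### 2.1 Shared features and tied features

Fix $N\ge2$ and $K,L\ge1$, and put $R=2L$. For each channel $I=(j,b)$, with $j\le N$ and $b\le K$, take Grassmann generators $\theta_{I\mu},\tilde\theta_{I\mu}$, $\mu\le R$. The Gaussian Berezin functional $\langle\cdot\rangle_{\rm Gr}$ is defined by $\langle\theta_{I\mu}\tilde\theta_{J\nu}\rangle_{\rm Gr}=\delta_{IJ}\delta_{\mu\nu}$, with no contractions between generators of the same species.

A *network of width $L$* is a probability law on feature maps $f,g:\mathbb C\to\mathbb C^R$, with outputs

$$
\psi_I(z)=\sum_\mu f_\mu(z)\theta_{I\mu},\qquad
\tilde\psi_I(z)=\sum_\mu g_\mu(z)\tilde\theta_{I\mu}.
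\tag{2.1}
$$

The features need not be holomorphic. We assume only that the correlators under discussion are integrable. The network is *tied* if $g=\Omega f$, where $\Omega=\bigoplus_{1}^{L}\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

The networks of [1] are tied. They have real channels $\chi^A=f^{\mathsf T}\xi_A$ with $\langle\xi_A\xi_B^{\mathsf T}\rangle_{\rm Gr}=\delta_{AB}\Omega$, where $f$ lists a cosine and a sine for each frequency. Combining two channels by $\theta=(\xi_1+i\xi_2)/\sqrt2$ and $\tilde\theta=\Omega(\xi_1-i\xi_2)/\sqrt2$ gives (2.1) with $g=\Omega f$.

**Currents.** For $M\in\mathfrak{sl}_N(\mathbb C)$ set

$$
J^M(z)=\sum_{j,j',b}\tilde\psi_{jb}(z)M_{jj'}\psi_{j'b}(z)
=\sum_{b=1}^K\tilde\theta_b^{\mathsf T}\big(M\otimes X(z)\big)\theta_b,
\qquad X=gf^{\mathsf T}.
$$

The normal-ordering subtraction vanishes because $\operatorname{tr}M=0$. For tied networks $X(z)$ lies in $\mathfrak{sp}_R=\{\Omega B:B=B^{\mathsf T}\}$.

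For a permutation $\sigma$, let $c(\sigma)$ be its number of cycles, and let $\operatorname{tr}_\sigma(M)$ be the product over cycles of $\operatorname{tr}(M_iM_{\sigma(i)}\cdots)$. With $X_i=X(z_i)$, Berezin integration gives

$$
\begin{aligned}
\Big\langle\prod_{i=1}^kJ^{M_i}(z_i)\Big\rangle_{\rm Gr}
&=[t_1\cdots t_k]\,\det\Big(1-\sum_it_iM_i\otimes X_i\Big)^K\\
&=\sum_\sigma(-K)^{c(\sigma)}\operatorname{tr}_\sigma(X)\operatorname{tr}_\sigma(M)
=:\Phi_k(X_1\otimes\cdots\otimes X_k).
\end{aligned}
\tag{2.2}
$$

Only derangements, the permutations without fixed points, contribute. We regard $\Phi_k$ as a linear map whose values are multilinear functions of the $M_i$. Note that $\operatorname{tr}_\sigma(X)=\prod_if(z_i)^{\mathsf T}g(z_{\sigma(i)})$.

**The target.** For an antisymmetric $k\times k$ matrix $C$, define

$$
G_k[C]=\sum_\sigma(-K)^{c(\sigma)}\operatorname{tr}_\sigma(M)\prod_iC_{i\sigma(i)}.
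\tag{2.3}
$$

The WZW correlator $G_k(z)$ is (2.3) with $C_{ij}=1/(z_i-z_j)$ for $i\ne j$. This is Wick's theorem for $NK$ free fermions; see also [8].

### 2.2 The exact order

Fix a resolution $a>0$. A network is *exact through order $r$* if the expectation of (2.2) equals $G_k(z)$ for all $k\le r$, all $M_i\in\mathfrak{sl}_N$, and all configurations with $|z_i-z_j|\ge a$ for $i\ne j$.

Let $r_L(N,K)$ be the largest $r$ attained at width $L$, and let $r_L^{\rm t}(N,K)$ be the largest attained by a tied network. Replacing each feature $f(z)$ by $\lambda^{1/2}f(\lambda z)$ shows that neither number depends on $a$.

**Theorem 2.1 (General features).**

(a) For every $L$,
$$\max\{4L,\ 4KL-K^2N^7\}\le r_L(N,K)\le4KL.$$

(b) There is an $L_0(N,K)$ such that $r_L(N,K)=4KL$ for all $L\ge L_0(N,K)$.

(c) If $4L<N$, then $r_L(N,K)=4L$.

**Theorem 2.2 (Tied features).**

(a) For $N\ge3$ and every $L$,
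$$r^{\rm t}_L(N,K)\le\max\{2KL+1,\ 4KL+5-2^{N-1}\}.$$

(b) There is a constant $c_{N,K}$ such that $r_L^{\rm t}(N,K)\ge\max\{2L+1,\ 4KL-c_{N,K}\}$ for every $L$.

(c) If $L\ge4$, then $r_L^{\rm t}(2,K)=4KL$.

At level one these statements give

$$
r_L(N,1)=4L,\qquad r_L^{\rm t}(N,1)=2L+1\qquad(1\le L\le2^{N-2}-2).
$$

For example, width $254$ supports $1016$ exact $SU(10)_1$ currents, and only $509$ with tied features. For any fixed $K$, taking $L=\lfloor(2^{N-2}-2)/K\rfloor$ gives $r_L^{\rm t}/r_L\le\frac12+o(1)$ as $N\to\infty$.

### 2.3 Reduction to matrix invariants

Let $\mathcal A$ be the graded algebra of conjugation-invariant polynomials in $m$ traceless matrices $M_1,\dots,M_m$. Unless stated otherwise, $m=N^2-1$. By the theorems of Procesi and Razmyslov [9], $\mathcal A$ is generated by the traces of words $w$ of length $|w|\le N^2$. Let $\mathcal B\subset\mathcal A$ be generated by all symmetrized traces

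$$
\operatorname{tr}w+(-1)^{|w|}\operatorname{tr}w^{\rm rev},
$$

where $w^{\rm rev}$ is the reversed word.

Group the terms of (2.3) according to their undirected cycles. Different groups give different monomials in the $C_{ij}$ with $i<j$. Each coefficient is a nonzero multiple of the corresponding product of symmetrized traces. Thus, for $m=k$,

$$
\operatorname{span}_C G_k[C]=\text{the multilinear part of }\mathcal B.
\tag{2.4}
$$

For a tuple $X$ of $R\times R$ matrices put $F_X(M)=\det(1-\sum_iM_i\otimes X_i)$, and define

$$
\mathcal W_{R,K}=\operatorname{span}\{F_X^K:X\in\mathfrak{gl}_R^m\},\qquad
\mathcal W^{\rm t}_{R,K}=\operatorname{span}\{F_X^K:X\in\mathfrak{sp}_R^m\}.
$$

The first definition allows odd $R$. Both families are stable under linear substitutions of the $M_i$, including those that change $m$. They therefore contain the multihomogeneous components of their elements. For $m=k$ their multilinear parts are $\Phi_k(\mathfrak{gl}_R^{\otimes k})$ and $\Phi_k(\mathfrak{sp}_R^{\otimes k})$. Taking $X$ zero or block diagonal gives, in either family,

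$$
1\in\mathcal W_{R,K},\qquad \mathcal W_{R,K}\,\mathcal W_{R',K}\subset\mathcal W_{R+R',K}.
\tag{2.5}
$$

**Proposition 2.3 (Realization).** If $\mathcal A_{\le r}\subset\mathcal W_{2L,K}$, then $r_L(N,K)\ge r$. If $\mathcal B_{\le r}\subset\mathcal W^{\rm t}_{2L,K}$, then $r_L^{\rm t}(N,K)\ge r$.

In both cases the features can be uniformly bounded linear combinations of at most $2r$ common plane waves. The same network can be made to satisfy $\mathbb E\langle\psi_I(z)\tilde\psi_J(w)\rangle_{\rm Gr}=\delta_{IJ}/(z-w)$ for $|z-w|\ge a$.

The proof is in Appendix A. All our lower bounds on the exact order come from this proposition.

## 3 The level–width law

### 3.1 Upper bounds

Let $H,E,F$ be the standard basis of the $\mathfrak{sl}_2$ in the upper-left block. Take $k=4KL+1$ and $(M_1,\dots,M_k)=(E,F,H,\dots,H)$. The determinant in (2.2) has degree at most $2R$ in $t$. Its $K$-th power has degree at most $4KL$, so the correlator vanishes in every sample.

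The target does not vanish identically. Keep the first three points together, group the others in pairs, and move these clusters far apart. Then (2.3) tends to the product of $\langle J^EJ^FJ^H\rangle$ and factors $\langle J^HJ^H\rangle$, all nonzero. Hence $r_L\le4KL$.

Now suppose that $k=4L+1\le N$ and that a network is exact at order $k$. For a derangement $\tau$, the matrix units $M_i=E_{i,\tau(i)}$ satisfy $\operatorname{tr}_\sigma(M)=\delta_{\sigma\tau}$. Exactness therefore forces

$$
\mathbb E\operatorname{tr}_\tau(X)=\prod_i(z_i-z_{\tau(i)})^{-1}
$$

for every derangement. The same features would then be exact at order $4L+1$ with $K=1$, which we have just excluded. This is the upper bound in Theorem 2.1(c).

### 3.2 Two currents per feature

The next argument is a multi-trace version of the staircase of matrix units that shows the Amitsur–Levitzki theorem to be sharp [10].

**Lemma 3.1.** For every $K$ and $R$, $\mathcal A_{\le2R}\subset\mathcal W_{R,K}$. For even $R$, $\mathcal B_{\le R+1}\subset\mathcal W^{\rm t}_{R,K}$.

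*Proof.* By substitution it suffices to treat multilinear elements. For the first claim we show that $\operatorname{tr}_\tau(M)$ lies in the image of $\Phi_k$ for each derangement $\tau$ of $k\le2R$ letters. We use induction on $c(\tau)$.

Divide each cycle of $\tau$ into consecutive pairs $\{i,\tau(i)\}$, leaving one letter over in each odd cycle. Pair the leftover letters arbitrarily, with at most one singleton. There are $\lceil k/2\rceil\le R$ classes. Let $\kappa(i)$ number the class of $i$, and take

$$
X_i=E_{\kappa(\tau^{-1}(i)),\,\kappa(i)}.
$$

Then $\operatorname{tr}_\sigma(X)=1$ if $\sigma=\tau\pi$ with $\pi$ preserving each class, and it is zero otherwise.

If $\pi$ exchanges a consecutive pair $\{i,\tau(i)\}$, then $\sigma$ fixes $\tau(i)$ and $\operatorname{tr}_\sigma(M)=0$. Each of the other available transpositions merges two cycles, and different ones involve different cycles. Thus $\Phi_k(\bigotimes X_i)$ equals $(-K)^{c(\tau)}\operatorname{tr}_\tau(M)$ plus terms with fewer cycles. This completes the induction.

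For the second claim, an antisymmetric matrix $C$ of size $k\le R+1$ has rank at most $R$. It can therefore be written $C_{ij}=f_i^{\mathsf T}\Omega f_j$ with $f_i\in\mathbb C^R$. Then $G_k[C]=\Phi_k(\bigotimes\Omega f_if_i^{\mathsf T})$, and (2.4) applies. $\square$

It follows that $r_L\ge4L$ and $r_L^{\rm t}\ge2L+1$. In particular, Theorem 2.1(c) is proved.

### 3.3 Recovering the factor of the level

Call a homogeneous invariant $h$ *efficient* if $h\in\mathcal W_{\ell,K}$ and $\deg h\ge2K\ell$ for some $\ell\ge1$. Define *tied efficient* invariants in the same way using $\mathcal W^{\rm t}_{\ell,K}$.

The null cone is the common zero set of all homogeneous invariants of positive degree. We use Hilbert's criterion: if finitely many homogeneous invariants cut out the null cone, the invariant ring is a finite module over the algebra they generate.

**Lemma 3.2.** The ring $\mathcal A$ is finite over an algebra generated by finitely many efficient invariants of degree at most $KN^3$. It is also finite over an algebra generated by finitely many tied efficient invariants.

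*Proof.* Let $M$ lie outside the null cone. Some word $w$ of length $\ell\le N^2$ has $\operatorname{tr}w(M)\ne0$. By Lemma 3.1, $(\operatorname{tr}w)^2\in\mathcal W_{\ell,1}$. Hence, for some $X\in\mathfrak{gl}_\ell^m$,

$$
\deg_tF_X(tM)\ge2\ell.
\tag{3.1}
$$

The leading coefficient of $F_X(tM)^K$ is the value at $M$ of a homogeneous component $h$ of $F_X^K$. It satisfies $h(M)\neq0$ and $2K\ell\le\deg h\le KN\ell\le KN^3$.

Condition (3.1) is nonempty and Zariski open in $X$, so it can be imposed on both $X$ and $-X^{\mathsf T}$. The tuple $X\oplus(-X^{\mathsf T})$ is conjugate to one in $\mathfrak{sp}_{2\ell}^m$, and its determinant $F_XF_{-X^{\mathsf T}}$ has degree at least $4\ell$ along $tM$. Taking the $K$-th power gives a tied efficient invariant that is nonzero at $M$.

Each family therefore cuts out the null cone. Finite subfamilies suffice by Noetherianity, and Hilbert's criterion applies. $\square$

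We now convert this into a degree bound, in the spirit of Derksen's work [11]. The Briançon–Skoda theorem [12] states that, for any ideal $I$ of a complex polynomial ring in $e$ variables, the integral closure of $I^e$ is contained in $I$.

Take the polynomial ring of $\mathfrak{sl}_N^m$, so that $e=(N^2-1)^2$. Let $I$ be generated by the efficient invariants $h_i$ of Lemma 3.2, and put $D=KN^7$. A homogeneous $p\in\mathcal A$ of degree at least $D$ satisfies a homogeneous equation

$$
p^s+a_1p^{s-1}+\dots+a_s=0,\qquad a_j\in\mathbb C[h_1,h_2,\dots].
$$

Since $\deg a_j\ge je\,KN^3$, we have $a_j\in I^{je}$. Thus $p$ is integral over $I^e$, and $p\in I$. Averaging over $SU(N)$ gives $p=\sum_ih_ip_i$ with homogeneous $p_i\in\mathcal A$.

By iteration, every homogeneous $p\in\mathcal A$ is a sum of products $h_{i_1}\cdots h_{i_j}b$ with $\deg b<D$. The efficient factors use total matrix size at most $\deg p/(2K)$. The factor $b$ uses size at most $D/2$, by Lemma 3.1. Hence (2.5) gives $p\in\mathcal W_{R,K}$ whenever

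$$
\deg p\le2KR-KD=4KL-K^2N^7.
$$

This completes Theorem 2.1(a).

### 3.4 Saturation at large width

To remove the additive loss, we show that $K$ copies of the same features eventually span as much as $K$ times as many unrestricted features. The first step uses an embedding argument of the kind applied by Brion to the Foulkes–Howe map [13].

**Lemma 3.3.** Let $y\mapsto v_y$ be a polynomial map from a complex affine space whose image spans a finite-dimensional space $V$. For all sufficiently large $t$, the products $v_{y_1}^K\cdots v_{y_t}^K$ span $\operatorname{Sym}^{Kt}V$.

*Proof.* Identify $p\in V^*$ with the polynomial $P(y)=p(v_y)$. This identification is linear and injective. The sections $v_y^K$ of $\mathcal O(K)$ define the morphism $[P]\mapsto[P^K]$ on the projective space of lines in $V^*$.

The morphism is injective, because a polynomial ring is a domain and so $P^K\propto P'^K$ implies $P\propto P'$. Its differential is injective, because $KP^{K-1}\dot P\propto P^K$ implies $\dot P\propto P$. It is therefore a closed embedding [14, II.7.3].

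By Serre vanishing for the ideal sheaf of the image [14, III.5.2], every section of $\mathcal O(Kt)$ is a polynomial of degree $t$ in the $v_y^K$ once $t$ is large. $\square$

Let $\mathcal S=\bigoplus_d\mathcal S_d$ be the finitely generated ring of $SL_N\times SL_N$ invariants of $m+1$ arbitrary matrices, where $\mathcal S_d$ is the part of degree $Nd$. We use two published facts.

1. The space $\mathcal S_d$ is spanned by the determinants $\hat F_X=\det(M_0\otimes X_0-\sum_{i\ge1}M_i\otimes X_i)$ with $X\in\mathfrak{gl}_d^{m+1}$. This is due to Derksen–Weyman, Domokos–Zubkov and Schofield–Van den Bergh; see [15, Theorem 1.4 and Corollary 5.2].
2. For each $d\ge N-1$, these determinants cut out the null cone of $\mathcal S$. This is due to Derksen and Makam [15, Theorem 1.8].

**Proposition 3.4.** For fixed $N,K$ and all sufficiently large $R$, $\mathcal W_{R,K}=\mathcal W_{KR,1}$.

*Proof.* Let $\mathcal V_d\subset\mathcal S_{Kd}$ be the span of the $\hat F_X^K$ with $X$ of size $d$. Block sums give $\mathcal V_d\mathcal V_{d'}\subset\mathcal V_{d+d'}$.

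By finite generation we can fix $d$ with $\mathcal S_{dj}=(\mathcal S_d)^j$ for all $j\ge1$. Fact 1 and Lemma 3.3, applied to $V=\mathcal S_d$, give $\mathcal V_{dt}=\mathcal S_{Kdt}$ for large $t$.

For $N\le s<N+d$, the space $\mathcal V_s$ cuts out the null cone by Fact 2. The ideal it generates in $\mathcal S$ therefore contains all homogeneous elements of large degree. Thus, for large $t$,

$$
\mathcal S_{K(dt+s)}=\mathcal V_s\,\mathcal S_{Kdt}=\mathcal V_s\mathcal V_{dt}\subset\mathcal V_{dt+s}.
$$

These finitely many $s$ cover all residues modulo $d$, so $\mathcal V_R=\mathcal S_{KR}$ for all large $R$.

Restrict to $M_0=1$ and traceless $M_i$. On the dense set of invertible $X_0$ we have $\hat F_X=(\det X_0)^NF_{X_0^{-1}X}$. Hence $\mathcal V_R$ restricts onto $\mathcal W_{R,K}$, and $\mathcal S_{KR}$ restricts onto $\mathcal W_{KR,1}$. $\square$

Lemma 3.1 now gives $\mathcal A_{\le2KR}\subset\mathcal W_{R,K}$ for large $R$. This proves Theorem 2.1(b).

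## 4 The cost of tied features

### 4.1 An exponential deficit from Cartan currents

Let $N\ge3$, and suppose that a tied network is exact at an even order $2n$ with $n>KL$. We show that

$$
2n\le4KL+4-2^{N-1}.
\tag{4.1}
$$

Applied to the largest even number not exceeding $r_L^{\rm t}$, this proves Theorem 2.2(a).

**The two correlators.** Take every $M_i$ equal to $H=\operatorname{diag}(x_1,\dots,x_N)$, with $\sum_jx_j=0$, and put $y_j=x_j^2$. The generating function in (2.2) is

$$
\prod_{j=1}^N\det\Big(1-x_j\sum_it_iX_i\Big)^K.
$$

The spectrum of an element of $\mathfrak{sp}_{2L}$ is symmetric under negation. Each factor is therefore a polynomial in $y_j$ of degree at most $KL$. Consequently, in every sample the correlator is the restriction of a symmetric homogeneous polynomial of degree $n$ in $y$, of degree at most $KL$ in each variable. These restrictions form a finite-dimensional linear space, so the expectation has the same form.

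In the WZW model $J^H$ is a free-boson current, and

$$
G_{2n}(z)=\Big(K\sum_jy_j\Big)^n\sum_{\text{pairings}}\ \prod_{\{i,i'\}}(z_i-z_{i'})^{-2}.
$$

The last sum is positive at separated real points. Exactness thus gives a polynomial $P$ of the form just described such that

$$
\Big(\sum_jy_j\Big)^n-P(y)=0\qquad\text{on }x_1+\dots+x_N=0.
\tag{4.2}
$$

**Sign changes.** The left side of (4.2) is even in each $x_j$. It vanishes on all $2^{N-1}$ hyperplanes $x_1\pm x_2\pm\dots\pm x_N=0$ and is divisible by the product of their equations. This product is the known equation of the coordinate-wise square of a hyperplane [16]. Setting $x_3=\dots=x_N=0$, we find that

$$
(y_1-y_2)^{2^{N-2}}\quad\text{divides}\quad(y_1+y_2)^n-P(y_1,y_2,0,\dots,0).
\tag{4.3}
$$

**Counting terms.** Write

$$
P(y_1,y_2,0,\dots,0)=\sum_{j\le n/2}p_j(y_1y_2)^j(y_1+y_2)^{n-2j}.
$$

The terms have distinct degrees $n-j$ in $y_1$, so $p_j=0$ for $j<n-KL$. Restrict to $y_1+y_2=1$ and put $t=y_1y_2$, so that $(y_1-y_2)^2=1-4t$. By (4.3), the polynomial

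$$
1-\sum_{j=n-KL}^{\lfloor n/2\rfloor}p_jt^j
$$

has a root of multiplicity at least $2^{N-3}$ at $t=1/4$. It is nonzero because $n-KL\ge1$.

A polynomial with $T\ge1$ terms cannot have a nonzero root of multiplicity $T$ or more. Indeed, applying $(t\,d/dt)^i$ for $0\le i<T$ at that root gives an invertible Vandermonde system. The sum above must therefore contain at least $2^{N-3}$ terms:

$$
KL-\lceil n/2\rceil+1\ge2^{N-3}.
$$

This implies (4.1). $\square$

### 4.2 Tied features at large width

For $X\in\mathfrak{sp}_R^m$ we have $\operatorname{tr}w^{\rm rev}(X)=(-1)^{|w|}\operatorname{tr}w(X)$. The formal expansion

$$
F_X^K=\exp\Big(-K\sum_{|w|\ge1}\frac{\operatorname{tr}w(X)\,\operatorname{tr}w(M)}{|w|}\Big)
$$

then shows that $\mathcal W^{\rm t}_{R,K}\subset\mathcal B$. In particular, $\mathcal B$ contains the algebra $\mathcal E$ generated by the tied efficient invariants of Lemma 3.2.

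The algebra $\mathcal E$ is Noetherian and $\mathcal A$ is a finite $\mathcal E$-module. Its submodule $\mathcal B$ is therefore generated by homogeneous elements of degree at most some $D'=D'(N,K)$. By Lemma 3.1, each generator uses tied matrix size at most $D'$.

The count in Section 3.3 now gives $\mathcal B_{\le2KR-2KD'}\subset\mathcal W^{\rm t}_{R,K}$. This proves Theorem 2.2(b), with $c_{N,K}=2KD'$.

### 4.3 The $SU(2)_K$ theories

For $N=2$, a positivity argument gives an explicit range of widths. The use of sums of squares follows the treatment of even partitions in plethysms by Bürgisser, Christandl and Ikenmeyer [17].

Here $m=3$. Write $M_i=\sum_\alpha Y_{\alpha i}\mathsf s_\alpha$ in terms of the Pauli matrices, and set $Q=Y^{\mathsf T}Y$ and $Q(u)=u^{\mathsf T}Qu$. The first fundamental theorem for $SO_3$ gives

$$
\mathcal A=\mathbb C[Q]\oplus\det Y\cdot\mathbb C[Q].
$$

**One neuron.** Since $\mathfrak{sp}_2=\mathfrak{sl}_2$, we may take $X_i=\sum_\beta U_{i\beta}\mathsf s_\beta$ for any $3\times3$ matrix $U$. Then

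$$
F_X=(1-e_1)^2-4e_2+8\det Y\det U,
\tag{4.4}
$$

where $e_1,e_2$ are the elementary symmetric functions of the eigenvalues of $U^{\mathsf T}QU$. To check this it suffices to take $YU$ real and, by $SO_3\times SO_3$ invariance, equal to $\operatorname{diag}(d_1,d_2,d_3)$. In that case $F_X=\prod(1\pm d_1\pm d_2\pm d_3)$, over the four choices with an even number of minus signs. Expanding gives (4.4).

Let $u,v,v'$ be the columns of $U$. Both $e_1$ and $e_2$ are even in each column. The part of $F_X^K$ independent of $v,v'$ is $(1-Q(u))^{2K}$. The part bilinear in $v,v'$ is $8K\det Y\det U\,(1-Q(u))^{2K-2}$. Hence $\mathcal W^{\rm t}_{2,K}$ contains

$$
Q(u)^\mu\quad(\mu\le2K),\qquad \det Y\cdot Q(u)^\mu\quad(\mu\le2K-2).
$$

**Several neurons.** Let $L\ge4$. By (2.5), the inclusion $\mathcal A_{\le4KL}\subset\mathcal W^{\rm t}_{2L,K}$ follows if the products $\prod_{j=1}^LQ(u_j)^{\mu_j}$ with $\sum_j\mu_j=n$ span the forms of degree $n$ in $Q$, in two cases:

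1. $n\le2KL$, with all $\mu_j\le2K$;
2. $n\le2KL-2$, with all $\mu_j\le2K$ and $\mu_L\le2K-2$.

A linear functional $\lambda$ on these forms corresponds bijectively to the polynomial $P(Z)=\lambda\big((\operatorname{tr}ZQ)^n\big)$ on symmetric $3\times3$ matrices. It annihilates the products exactly when

$$
[t^\mu]\,P\Big(\sum_jt_ju_ju_j^{\mathsf T}\Big)=0
\tag{4.5}
$$

for all $u_j$ and all allowed $\mu$. The solutions form a $GL_3$-module. If it is nonzero, it contains a highest-weight vector. Up to scalars, such vectors are products of the leading principal minors $\Delta_1,\Delta_2,\Delta_3$ of $Z$ [18, Section 5.7].

Take $u_j=(1,j,j^2)^{\mathsf T}$. By the Cauchy–Binet formula,

$$
\Delta_p\Big(\sum_jt_ju_ju_j^{\mathsf T}\Big)=\sum_{|J|=p}\ \prod_{\substack{i<j\\ i,j\in J}}(j-i)^2\ \prod_{j\in J}t_j .
$$

Every coefficient is positive, so there is no cancellation in a product of minors. To contradict (4.5) it is enough to choose one set $J$ for each factor, with allowed total multiplicities.

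In case 1, write the list $1,\dots,L$ a total of $2K$ times. In case 2, write $1,\dots,L-1$ twice and then $1,\dots,L$ a total of $2K-2$ times. Since $L\ge4$, any three consecutive entries are distinct. Cut the first $n$ entries into consecutive blocks whose lengths are the sizes of the minors. These blocks are the required sets.

Together with Proposition 2.3 and the upper bound of Section 3.1, this proves Theorem 2.2(c). $\square$

## 5 Discussion and outlook

For vacuum current correlators at separated points, the $1/L$ corrections of [1] can be removed through an order proportional to $KL$ without adding Grassmann weights. The resolution $a$ can be made arbitrarily small at the same width. Our frequency laws have unbounded support, so the pointwise obstruction of [1], which assumes compact support, does not apply to them. At order $4KL+1$, some nonzero WZW correlator vanishes in every network of the class.

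For $N,K\ge2$, transposing the array exchanges the two current algebras. At large width, the same Grassmann weights thus support exact order $4KL$ for the row currents or $4NL$ for the column currents, in general under different laws. Level–rank duality does not preserve the exact order. We have not determined the optimum for correlators that mix the two sectors.

Our proofs give no useful values of $L_0(N,K)$ or $c_{N,K}$ for $N\ge3$. They show that $L_0\ge N/4$ when $K\ge2$, and that $c_{N,K}\ge2^{N-1}-5$. Tied networks eventually attain $4KL$ for $N=2$ and never do for $N\ge4$; the case $N=3$ is open.

The constructions are existence results that take the target correlators as input. They control the currents and the fermion propagator, with no claim about other observables or about reflection positivity. Their variance is finite at each resolution but may be very large. The least variance compatible with a given exact order remains to be found.

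## A Construction of the parameter laws

### A.1 Prescribing feature moments

Call a function on $(\mathbb R^2)^n$ *admissible* if its components are Fourier transforms of finite complex measures. Admissibility is preserved by sums, products and linear substitutions of the arguments. For a finite-dimensional complex space $U$, call a $U^{\otimes n}$-valued function *symmetric* if it is invariant under simultaneous permutations of its arguments and tensor factors.

The next lemma is a form of the principle, due to Salcedo and Weingarten [19], that complex weights can be represented by probability measures on complex variables.

**Lemma A.1.** Let $\mathsf M_n$, for $n=2,4,\dots,2r$, be symmetric admissible functions with values in $U^{\otimes n}$. There is a uniformly bounded random function $u:\mathbb R^2\to U$, a sum of at most $2r$ plane waves, such that
$$\mathbb E[u(w_1)\otimes\cdots\otimes u(w_n)]=\mathsf M_n(w)$$
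for each of these $n$.

*Proof.* By admissibility, $\mathsf M_n$ is an integral of tensors $\bigotimes_iy_i(w_i)$ against a finite complex measure. Here each $y_i$ is a basis vector of $U$ times a plane wave. By symmetry we may symmetrize the integrand. For independent uniform signs $\epsilon_j$ and $y=\sum_j\epsilon_jy_j$,

$$
\sum_{\pi}\bigotimes_iy_{\pi(i)}(w_i)=\mathbb E_\epsilon\Big[\epsilon_1\cdots\epsilon_n\bigotimes_iy(w_i)\Big].
$$

Taking the polar decomposition of the resulting measure gives

$$
\mathsf M_n(w)=b_n\,\mathbb E_n\Big[e^{i\alpha}\bigotimes_iy(w_i)\Big],
$$

where $b_n\ge0$ and $\mathbb E_n$ is expectation under a probability law on pairs $(y,\alpha)$.

Draw $n$ uniformly from its $r$ values, and then draw $(y,\alpha)$ from this law. Next draw an angle $\phi$ with density $(1+\cos(n\phi-\alpha))/2\pi$. For $j\ge1$, the conditional mean of $e^{ij\phi}$ is $\frac12e^{i\alpha}\delta_{jn}$. Therefore $u=(2rb_n)^{1/n}e^{i\phi}y$ has the required moments. $\square$

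### A.2 Proof of Proposition 2.3

**Changing the number of matrices.** The assumed inclusion for $m=N^2-1$ holds for every number $m'$ of matrices. For $m'<m$, set the extra matrices to zero.

For $m'>m$, Cauchy's decomposition of $\operatorname{Sym}(\mathfrak{sl}_N^*\otimes\mathbb C^{m'})$ contains only partitions with at most $m$ rows. Every $GL_{m'}$ highest-weight vector of $\mathcal A_{\le r}$ or $\mathcal B_{\le r}$ thus depends only on the first $m$ matrices, and so is covered by the hypothesis. These vectors generate the spaces under linear substitutions.

Taking $m'=k$ and using (2.4), we obtain

$$
G_k[C]\in\Phi_k(\mathfrak h^{\otimes k})\qquad(2\le k\le r)
\tag{A.1}
$$

for all antisymmetric $C$. Here $\mathfrak h=\mathfrak{gl}_R$ in the general case and $\mathfrak h=\mathfrak{sp}_R$ in the tied case.

**The kernel.** Let $\beta$ be smooth and radial, equal to one near the origin, and supported in $|z|<a$. The function $C_a(z)=(1-\beta(z))/z$ is smooth and odd, and it equals $1/z$ for $|z|\ge a$.

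Both $\beta$ and $C_a$ are admissible. For $C_a$, note that $\bar\partial C_a$ is smooth with compact support. Dividing its Fourier transform by the symbol of $\bar\partial$ gives an integrable function on $\mathbb R^2$. The inverse transform of that function vanishes at infinity and has the same $\bar\partial$ derivative as $C_a$. It equals $C_a$ by Liouville's theorem.

**The moments.** Let $u=(f,g)\in U=\mathbb C^{2R}$ in the general case, and $u=f\in U=\mathbb C^R$ in the tied case. In either case $X=q(u\otimes u)$ for a surjective linear map $q:\operatorname{Sym}^2U\to\mathfrak h$.

The map $\Phi_k\circ q^{\otimes k}$ commutes with permutations of the $k$ slots. By averaging, it has an equivariant right inverse $\Psi_k$ on its image. Using (A.1), define the symmetric admissible function

$$
T_k(z)=\Psi_k\big(G_k[(C_a(z_i-z_j))_{ij}]\big)\in(\operatorname{Sym}^2U)^{\otimes k}.
$$

For $2\le k\le r$, let $\mathsf M_{2k}$ be $(2^kk!)^{-1}$ times the sum of all simultaneous permutations of the $2k$ arguments and tensor factors of

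$$
\prod_{i=1}^k\beta(w_{2i-1}-w_{2i})\;T_k\Big(\frac{w_1+w_2}2,\dots,\frac{w_{2k-1}+w_{2k}}2\Big).
$$

Evaluate at $w_{2i-1}=w_{2i}=z_i$, where the $z_i$ have mutual distances at least $a$. Only the $2^kk!$ permutations that preserve the pairing survive, and each contributes $T_k(z)$.

Finally, the bilinear form $(u,u')\mapsto f^{\mathsf T}g'$ is not symmetric, so it takes the value one on some $\omega\in\Lambda^2U$. Put $\mathsf M_2(w_1,w_2)=C_a(w_1-w_2)\,\omega$, which is symmetric and admissible.

Apply Lemma A.1 to these moments. The second moment gives the stated fermion propagator. Current one-point functions vanish by tracelessness. For $2\le k\le r$ and separated points,

$$
\mathbb E\Big\langle\prod_{i=1}^kJ^{M_i}(z_i)\Big\rangle_{\rm Gr}
=\Phi_k\big(q^{\otimes k}\,T_k(z)\big)=G_k(z).\qquad\square
$$
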